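# Sharp bounds on the number of causal pieces in spiking neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal piece of a single-spike neural network collects the inputs whose outputs are generated by one common subnetwork. Dold, Elbrächter and Petersen proved that networks of depth $L$, width $N$ and input dimension $N_0$, with weights of arbitrary sign, have $\mathcal O(N^{(4L-3)(N_0-1)})$ causal pieces. Their bound covers the ReLU-type response model and the non-leaky integrate-and-fire model with exponential synapses. We show that in both models the maximum is $\Theta(N^{(2L-1)(N_0-1)})$. The upper bound permits arbitrary synaptic delays, and the lower bound uses none. We also determine the exact exponent when any set of layers is held at fixed widths. Finally, for arbitrary neuron models we prove the bound $e^{LN\log N+\mathcal O(N)}$, which improves the poly-Bernoulli bound $e^{2(L-1)N\log N+\mathcal O(N)}$ for $L\ge3$.

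## 1 Introduction

Causal pieces were introduced in [2] as a measure of expressivity for spiking neural networks (SNNs) in which each neuron fires at most once. They play the role that linear regions play for ReLU networks. In particular, an upper bound $U$ on their number gives approximation lower bounds of order $U^{-2}$ [1, 2].

Let $\Phi$ have widths $N_0,\dots,N_L$, and let $\mathfrak C_\diamond(\Phi)$ be its number of causal pieces, where $\diamond\in\{<,\le\}$ specifies how simultaneous spikes are treated. Put
$$d:=N_0-1,\qquad d_\ell:=\min_{0\le m\le \ell}(N_m-1).$$
Dold, Elbrächter and Petersen [1] found the correct growth in the width for neurons with Dirac-$\delta$ synapses. For ReLU-type response neurons, and for non-leaky integrate-and-fire (nLIF) neurons with exponential synapses, they proved the bound $\mathcal O(N^{(4L-3)d})$ and left the optimal exponent open. We determine it here.

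Our main upper bound holds for both models, with arbitrary real weights and arbitrary delays (Theorem 5.6):
$$\boxed{\ \mathfrak C_\diamond(\Phi)\le N_0^{\,d}\prod_{\ell=1}^L\bigl(67\,N_{\ell-1}N_\ell\bigr)^{d_{\ell-1}}.\ }$$
Conversely, if $N_1,\dots,N_L\ge 7d$, then in both models some network without delays satisfies (Theorem 6.3)
$$\boxed{\ \mathfrak C_\diamond(\Phi)\ge\Bigl\lfloor \frac{N_L}{7d}\Bigr\rfloor^{d}\ \prod_{\ell=1}^{L-1}\Bigl\lfloor \frac{N_\ell}{7d}\Bigr\rfloor^{2d}.\ }$$
The two bounds differ by a factor $(2d)^{\mathcal O(dL)}$, whatever the widths are.

We then treat bottlenecks and narrow output layers. Let the layers in a set $\Gamma$ have width $N\to\infty$, and keep all other widths fixed. Let $\ell^+$ be the first layer of $\Gamma$ after $\ell$, with $d_{\ell^+}=0$ if there is none, and put $N_{L+1}=0$. Then (Corollary 6.4)
$$\boxed{\ \max_\Phi\mathfrak C_\diamond(\Phi)=\Theta(N^{\alpha}),\qquad \alpha=\sum_{\ell\in\Gamma}\Bigl(d_\ell+\min\{d_\ell,\ N_{\ell+1}-d_{\ell^+}\}\Bigr).\ }$$
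Table 1 lists some cases. Its last row shows that a layer can lower the exponent even when it lowers none of the dimensions $d_\ell$.

| Widths $(N_1,\dots,N_L)$ | Exponent from [1, Theorems 6.1, 6.2] | Exact exponent |
|---|---|---|
| $(N,\dots,N)$ | $(4L-3)d$ | $(2L-1)d$ |
| $(N,\dots,N,k)$, $L\ge2$ | $(4L-5)d+\min\{d,k\}$ | $(2L-3)d+\min\{d,k\}$ |
| $(N,k,N)$, $k\ge d+1$ | $5d$ | $2d+\min\{d,k-d\}$ |

**Table 1.** Exponent of $N$ for fixed $d$, $L$ and $k$.

The gain comes from how consecutive layers are combined. Multiplying worst-case factors layer by layer allows every region created by a layer to contain the maximal number of spike orders of that layer. However, a comparison of two spike times involves only two neurons, and the breakpoints of the other neurons of the layer do not affect it. We exploit this by counting the regions on which a given small set of comparisons takes all possible values.

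The same method gives a bound that is independent of the neuron dynamics (Theorem 4.4), where $N_{-1}=0$:
$$\boxed{\ \mathfrak C_\diamond(\Phi)\le\prod_{\ell=0}^L(N_{\ell-1}+N_{\ell+1}+2)^{N_\ell}.\ }$$

Our lower bounds use inhibitory weights and very fine time scales, so they describe the worst case only. We do not determine leading constants. We also leave open the exact order when a tight bottleneck separates a wide layer from a later wide layer of much smaller order, which is the case excluded by condition (5) below.

## 2 Related work

The closest work is [1]. We use its definitions, its coordinates, and its observation that a causal set can be read off from the arrival order and the potential at the arrival times. The transfer of lower bounds from the ReLU-type to the nLIF model follows [1, Appendix A.1], adapted here to signed weights. Earlier and weaker upper bounds appear in [2, 4].

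Singh, Montúfar and Kutyniok [3] study ReLU-type networks with positive weights and leave negative weights for future work. They prove the lower bound $\Omega(N^d)$ for one layer, and they obtain exponential growth in the depth from two-layer folding blocks. With signed weights, SNNs can be discontinuous [4] and can emulate ReLU networks [4, 5].

A ReLU network on $\mathbb R^d$ with $L$ layers of width $N$ has $\mathcal O(N^{dL})$ linear regions (see [7]). Our construction uses the coordinatewise sawtooth folding of Montúfar et al. [6], which attains that order. It adds a fold based on the vernier principle, which obtains $m^2$ branches from $7m$ spiking neurons.

Our counting tool is Pajor's form of the Sauer–Shelah lemma [8]. Applying it in stages is related to order shattering [9]. Theorem 4.4 adapts the shattering proof by Kozma and Moran [10] that a graph has at most as many acyclic orientations as forests.

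## 3 Background

We write $[q]=\{1,\dots,q\}$ and $x_+=\max\{x,0\}$. The layers are disjoint sets $V_0,\dots,V_L$ of neurons, with $|V_\ell|=N_\ell$ and $N_0\ge2$. The synapse from $j\in V_{\ell-1}$ to $i\in V_\ell$ has a weight $w_{ij}\in\mathbb R$ and a delay $\delta_{ij}\ge0$. An input $b\in\mathbb R^{N_0}$ prescribes the spike times in $V_0$ and determines a spike time $t_i\in\mathbb R\cup\{\infty\}$ for every other neuron. A neuron *fires* if $t_i<\infty$ and is *silent* otherwise.

**Definition 3.1 (Causal set).** For $i\in V_\ell$ with $\ell\ge1$, the causal set is $\{j\in V_{\ell-1}:t_j+\delta_{ij}\diamond t_i\}$ if $i$ fires, and $\emptyset$ otherwise. It is called *exclusive* when $\diamond$ is $<$ and *inclusive* when $\diamond$ is $\le$.

**Definition 3.2 (Causal pieces).** Take the smallest set of neurons that contains $V_L$ and contains the causal set of each of its non-input members. This set, together with these causal sets, is the *causal subnetwork* at $b$. The inputs with a given causal subnetwork form a *causal piece*, and $\mathfrak C_\diamond(\Phi)$ is the number of nonempty causal pieces.

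For zero delays, these are the notions of [1, Section 3].

**Definition 3.3 (Neuron models).** A neuron $i\in V_\ell$ with threshold $\vartheta_i>0$ has potential and spike time
$$u_i(t)=\sum_{j\in V_{\ell-1}\text{ firing}}w_{ij}\,\kappa(t-t_j-\delta_{ij}),\qquad t_i=\inf\{t:u_i(t)=\vartheta_i\}.$$
The *ReLU-type model* has $\kappa(s)=s_+$. The *nLIF model* has $\kappa(s)=1-e^{-s_+/\tau}$, with a common time constant $\tau>0$.

## 4 Combinatoric bounds for general spiking neuron models

We first set up the counting method. A *bit* is a function $\mathbb R^{N_0}\to\{0,1\}$. Families of bits are finite and indexed, so two members may coincide as functions.

**Definition 4.1.** A *$\mathcal T$-cell* is a nonempty set of inputs obtained by prescribing the values of all bits of the family $\mathcal T$. A set of inputs *shatters* a family $W$ if all $2^{|W|}$ value patterns of $W$ occur on it. We write $n(\mathcal T,W)$ for the number of $\mathcal T$-cells that shatter $W$.

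Thus $n(\mathcal T,\emptyset)$ is the number of cells. Deleting bits from $W$ cannot decrease $n(\mathcal T,W)$.

Pajor's lemma [8] states that for every $\mathcal F\subseteq\{0,1\}^{\mathcal U}$ there are at least $|\mathcal F|$ sets $S\subseteq\mathcal U$ such that $\mathcal F$ projects onto all of $\{0,1\}^S$.

**Lemma 4.2 (Elimination).** *For disjoint families $\mathcal T,\mathcal U,W$,*
$$n(\mathcal T\cup\mathcal U,W)\le\sum_{S\subseteq\mathcal U}n(\mathcal T,W\cup S).$$

*Proof.* Fix a $\mathcal T$-cell $P$. Let $\mathcal F$ consist of the $\mathcal U$-patterns of those $(\mathcal T\cup\mathcal U)$-cells inside $P$ that shatter $W$. If $\mathcal F$ projects onto $\{0,1\}^S$, then $P$ shatters $W\cup S$. Apply Pajor's lemma and sum over $P$. ∎

The only geometric input is the following standard fact (cf. [11]).

**Lemma 4.3.** *Suppose that $P$ shatters the bits $\mathbf 1[g_1>0],\dots,\mathbf 1[g_k>0]$ and that $g_0>0$ on $P$. Then $g_0,\dots,g_k$ are linearly independent on $P$.*

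*Proof.* Suppose $\sum_{j=0}^k c_jg_j=0$ on $P$ with $c\ne0$. After changing the sign of $c$ if necessary, $c_0\ge0$ and some coefficient is positive. Choose a point of $P$ at which, for $j\ge1$, we have $g_j>0$ exactly when $c_j>0$. At this point every term is nonnegative and one is positive, a contradiction. ∎

**Theorem 4.4 (Combinatoric upper bound).** *Every feedforward single-spike network, with arbitrary neuron dynamics and delays, satisfies*
$$\mathfrak C_\diamond(\Phi)\le\prod_{\ell=0}^L(N_{\ell-1}+N_{\ell+1}+2)^{N_\ell},\qquad N_{-1}=N_{L+1}=0.$$
*For fixed $N_0$ and $L$ and widths at most $N$, this is at most $e^{LN\log N+\mathcal O(N)}$.*

*Proof.* Consider the inputs with a given set $J$ of firing neurons. On them, the causal sets are determined by one bit per synapse inside $J$. This bit is $\mathbf 1[t_i-t_j-\delta_{ij}>0]$ in the exclusive case and $\mathbf 1[t_j+\delta_{ij}-t_i>0]$ in the inclusive case.

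Along any undirected cycle of synapses, a signed sum of the functions $t_i-t_j-\delta_{ij}$ is constant. By Lemma 4.3 with $g_0=1$, every shattered set of synapses is therefore a forest. By Pajor's lemma, $\mathfrak C_\diamond(\Phi)$ is at most the number of pairs consisting of a set $J$ and a forest on $J$. Root each tree. Such a pair is then determined by recording, for every neuron, its parent, or that it is a root, or that it is silent. ∎

**Remark 4.5.** For $L\ge2$, the coefficient $L$ cannot be lowered without restricting the dynamics. Let $N_1=\dots=N_L=N$, and assign a distinct number $\epsilon$ to each tuple of bijections $\pi_\ell\colon V_\ell\to[N]$, $\ell\in[L]$. On the input $(\epsilon,\dots,\epsilon)$, let $i\in V_\ell$ fire at $\epsilon+\pi_\ell(i)+\ell/(L+1)$. This rule is causal, since each neuron can read $\epsilon$ from its first incoming spike. All neurons belong to the causal subnetwork, and the causal sets $\{j:\pi_{\ell-1}(j)\le\pi_\ell(i)\}$, $\ell\ge2$, determine the tuple. This gives $(N!)^L$ pieces.

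## 5 Derivation of the polynomial upper bound

From now on $\Phi$ uses one of the two models of Definition 3.3. Where two formulas are given, the first is for the ReLU-type model and the second is for the nLIF model.

### 5.1 Coordinates and bits

For a firing neuron put $z_i=t_i$, respectively $z_i=e^{t_i/\tau}$. For a silent neuron $i\in V_\ell$ we use the placeholder $z_i:=z_j$, where $j$ is a fixed neuron of $V_{\ell-1}$. Hence every $z_i$ is finite. The arrival coordinates are $a_{ij}=z_j+\delta_{ij}$, respectively $a_{ij}=e^{\delta_{ij}/\tau}z_j$. Define
$$E_i(z)=\sum_{j\text{ firing}}w_{ij}(z-a_{ij})_+-\vartheta_i,\qquad\text{respectively}\qquad E_i(z)=\sum_{j\text{ firing}}w_{ij}(z-a_{ij})_+-\vartheta_iz .$$
These functions equal $u_i(z)-\vartheta_i$ and, for $z>0$, $z\,(u_i(\tau\log z)-\vartheta_i)$. So $i$ fires exactly when $E_i$ has a zero, and then $z_i$ is the first zero.

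The exclusive causal set $C$ of $i$ is empty exactly when $i$ is silent. If it is nonempty, then
$$z_i=\frac{\vartheta_i+\sum_{j\in C}w_{ij}a_{ij}}{\sum_{j\in C}w_{ij}},\qquad\text{respectively}\qquad z_i=\frac{\sum_{j\in C}w_{ij}a_{ij}}{\sum_{j\in C}w_{ij}-\vartheta_i}.\tag{1}$$
The denominator is the left slope of $E_i$ at its first zero, so it is positive.

**Definition 5.1 (Forms).** Let $A$ be a set of neurons. In the ReLU-type model, a *form in $A$* is a function $c+\sum_{v\in A}c_vz_v$ with $\sum_vc_v=0$. In the nLIF model it is a function $\sum_{v\in A}c_vz_v$. A *linear bit in $A$* is a bit $\mathbf 1[g>0]$, where $g$ is a form in $A$.

For $A\neq\emptyset$, the forms in $A$ make up a vector space of dimension at most $|A|$ that contains a positive function. Once the exclusive causal set of $i\in V_\ell$ is fixed, (1) or the placeholder rule expresses $z_i$ through the preceding layer. This *substitution* turns forms into forms.

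**Definition 5.2 (Bits of a neuron).** Let $i\in V_\ell$, and let $j,k$ range over $V_{\ell-1}$.

- The *fine bits* of $i$ are the *order bits* $o_{ijk}=\mathbf 1[a_{ij}-a_{ik}>0]$ and the *threshold bits* $\theta^\pm_{ij}=\mathbf 1[\pm E_i(a_{ij})>0]$.
- The *coarse bits* of $i$ are the *firing bit* $\mathbf 1[t_i<\infty]$ and the *arrival bits* $\mathbf 1[\pm(z_i-a_{ij})>0]$.

For a set $S$ of threshold bits, $\partial S$ consists of all $o_{ijk}$ such that $\theta^+_{ij}$ or $\theta^-_{ij}$ lies in $S$.

Order bits and arrival bits are linear. The threshold bits in $S$ become linear in $V_{\ell-1}$ once the firing neurons of $V_{\ell-1}$ and the values of $\partial S$ are fixed. Note that $|\partial S|\le|S|N_{\ell-1}$.

We declare each layer to be fine or coarse. Coarse layers are needed only in Section 6. Let $\mathcal B_I$ be the corresponding bits of the neurons in a set $I$, and put $\mathcal T_\ell=\mathcal B_{V_1}\cup\dots\cup\mathcal B_{V_\ell}$, with $\mathcal T_0=\emptyset$.

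**Lemma 5.3.**

*(i) Given the firing neurons of $V_{\ell-1}$, the bits of $i\in V_\ell$ determine both causal sets of $i$. Hence all causal sets up to layer $\ell$ are constant on each $\mathcal T_\ell$-cell, and $\mathfrak C_\diamond(\Phi)\le n(\mathcal T_L,\emptyset)$.*

*(ii) Let $P$ be a subset of a $\mathcal T_\ell$-cell, and let $A$ be a set of neurons in later layers. Suppose that $P$ shatters $W$ and that every bit of $W$ agrees on $P$ with a linear bit in $V_\ell\cup A$. Then $|W|\le d_\ell+|A|$.*

*Proof.* (i) For coarse bits this is immediate. For fine bits, we may assume that some presynaptic neuron fires. The order bits give the weak order of the arrivals. The function $E_i$ is continuous, negative up to and including the first arrival, and affine between arrivals.

If $E_i\ge0$ at some arrival, take the first such arrival. Then $z_i$ equals it if $E_i$ vanishes there, and otherwise lies strictly between it and the preceding arrival. If $E_i<0$ at all arrivals, then $i$ fires after the last arrival when the final slope of $E_i$ is positive, and is silent otherwise. That slope depends only on which presynaptic neurons fire. The remaining assertions follow by induction over the layers.

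(ii) Choose $m\le\ell$ with $N_m=d_\ell+1$. By (i) and repeated substitution, each form in $V_\ell\cup A$ agrees on $P$ with a form in $V_m\cup A$. Lemma 4.3 gives $|W|+1\le N_m+|A|$. ∎

### 5.2 General bound

**Definition 5.4 (Probe).** A *probe at layer $\ell$* is a family $W$ of linear bits in a specified set $A\subseteq V_\ell\cup\dots\cup V_L$. Its *size* is $|A|$ and its *rank* is $|W|-|A\setminus V_\ell|$.

By Lemma 5.3(ii), $n(\mathcal T_\ell,W)=0$ whenever the rank exceeds $d_\ell$. A set $F$ of order bits of layer $\ell$ is a probe at layer $\ell-1$ of rank $|F|$ and size at most $2|F|$. Taking the maximum over these sets, we define
$$Q_{\ell-1}:=\max_F\ N_{\ell-1}^{|F|}\;n(\mathcal T_{\ell-1},F).$$
The next lemma is the main step.

**Lemma 5.5 (Removing a layer).** *Let layer $\ell\ge1$ be fine, and put $q=d_{\ell-1}$. Let $W$ be a probe at layer $\ell$ with neuron set $A$ and rank $r\in\{0,\dots,q\}$, and put $I=A\cap V_\ell$. Then*
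$$n(\mathcal T_\ell,W)\le\sum_{|S_1|+|F_1|\le q-r}n\bigl(\mathcal T_{\ell-1}\cup\mathcal B_I\cup\partial S_1,\ W\cup S_1\cup F_1\bigr),\tag{2}$$
*where $S_1$ ranges over sets of threshold bits of $V_\ell\setminus I$, and $F_1$ over sets of order bits of $V_\ell\setminus I$ outside $\partial S_1$. Moreover,*
$$n(\mathcal T_\ell,W)\le N_\ell^{\,q-r}\,N_{\ell-1}^{\,q}\,Q_{\ell-1}\cdot e^{q}\sum_{k=0}^q\frac{(3+3|I|)^k}{k!}.\tag{3}$$

*Proof.* We apply Lemma 4.2 five times.

First eliminate the threshold bits of $V_\ell\setminus I$, which gives a sum over $S_1$. In each term, eliminate the order bits of $V_\ell\setminus I$ outside $\partial S_1$, which gives a sum over $F_1$. On a cell of the remaining family $\mathcal T_{\ell-1}\cup\mathcal B_I\cup\partial S_1$, the causal sets of the neurons in $I$ are fixed. By substitution, all bits of $W\cup S_1\cup F_1$ agree there with linear bits in $V_{\ell-1}\cup(A\setminus V_\ell)$. By Lemma 5.3(ii), the term vanishes unless $r+|S_1|+|F_1|\le q$. This proves (2).

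Now delete $W$ from the second argument of each term. Eliminate the threshold bits of $I$, giving a sum over $S_2$, and then the order bits of $I$ outside $\partial S_2$, giving a sum over $F_2$. The resulting terms are
$$n\bigl(\mathcal T_{\ell-1}\cup\partial S_1\cup\partial S_2,\ S_1\cup F_1\cup S_2\cup F_2\bigr).$$
On each cell, all bits of the second argument agree with linear bits in $V_{\ell-1}$. So we may keep only the terms with $|S_1|+|F_1|+|S_2|+|F_2|\le q$.

Finally, delete $S_1\cup S_2$ from the second argument and eliminate $\partial S_1\cup\partial S_2$, giving a sum over $F_3$. Write $M=N_{\ell-1}$, $k_j=|S_j|$ and $f_j=|F_j|$. Each final term satisfies
$$n(\mathcal T_{\ell-1},F_1\cup F_2\cup F_3)\le M^{-f_1-f_2-f_3}\,Q_{\ell-1}.$$
The number of terms with these five cardinalities is at most
$$\frac{(2N_\ell M)^{k_1}}{k_1!}\cdot\frac{(N_\ell M^2)^{f_1}}{f_1!}\cdot\frac{(2|I|M)^{k_2}}{k_2!}\cdot\frac{(|I|M^2)^{f_2}}{f_2!}\cdot\frac{(qM)^{f_3}}{f_3!}.$$
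Their total contribution is therefore at most
$$N_\ell^{\,k_1+f_1}\,M^{\,k_1+f_1+k_2+f_2}\,Q_{\ell-1}\cdot\frac{2^{k_1}(2|I|)^{k_2}|I|^{f_2}}{k_1!\,f_1!\,k_2!\,f_2!}\cdot\frac{q^{f_3}}{f_3!}.$$
The exponent of $N_\ell$ is at most $q-r$, and that of $M$ is at most $q$. Summing with the multinomial theorem gives (3). ∎

**Theorem 5.6 (Upper bound).** *Let $\Phi$ be a ReLU-type or nLIF network with arbitrary real weights and arbitrary delays. Then, for $\diamond\in\{<,\le\}$,*
$$\mathfrak C_\diamond(\Phi)\le N_0^{\,d}\prod_{\ell=1}^L\bigl(67\,N_{\ell-1}N_\ell\bigr)^{d_{\ell-1}}.$$

*Proof.* Let all layers be fine, and put $Q_L=n(\mathcal T_L,\emptyset)$. Apply (3) to a set $W$ of $r$ order bits of layer $\ell+1$, or to $W=\emptyset$ if $\ell=L$. Only $r\le d_\ell\le q$ matters, and then $|I|\le2q$. For $q\ge1$, the last factor in (3) is at most
$$e^q\sum_{k=0}^q\frac{(9q)^k}{k!}\le(9e^2)^q\le67^q,$$
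and for $q=0$ it equals $1$. Hence $Q_\ell\le(67N_{\ell-1}N_\ell)^{d_{\ell-1}}Q_{\ell-1}$.

There is only one $\mathcal T_0$-cell, so Lemma 5.3(ii) gives $Q_0\le N_0^d$. Lemma 5.3(i) gives $\mathfrak C_\diamond(\Phi)\le Q_L$. ∎

## 6 Sharp bounds for architectures with bottlenecks

**Definition 6.1 (Wide and narrow layers).** Fix a set $\Gamma\subseteq[L]$ such that $N_\ell\ge7d$ for all $\ell\in\Gamma$. Its layers are *wide*. All other layers, including layer $0$, are *narrow*. Let $\ell^+$ be the first wide layer after $\ell$. If there is none, put $\ell^+=\infty$, with $d_\infty=0$ and $N_\infty=1$. For $\ell\in\Gamma$, define
$$s_\ell:=\min\{d_\ell,\ N_{\ell+1}-d_{\ell^+}\},\qquad\text{where }N_{L+1}=0.$$

A wide layer has $d_\ell=d_{\ell-1}$. If $L$ is wide, then $s_L=0$. If $\ell<L$ is wide and $d_\ell\ge1$, then $s_\ell\ge1$, since $d_{\ell^+}\le N_{\ell+1}-1$.

### 6.1 Upper bound

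**Theorem 6.2.** *Let $\Phi$ be as in Theorem 5.6. Suppose that all narrow layers have width at most $K$, and that*
$$N_\ell\le K N_{\ell^+}\quad\text{whenever }\ell\in\Gamma,\ \ell^+<\infty\text{ and }s_\ell<d_\ell.\tag{5}$$
*Then $\mathfrak C_\diamond(\Phi)\le C\prod_{\ell\in\Gamma}N_\ell^{\,d_\ell+s_\ell}$, where $C$ depends only on $K$ and $L$.*

*Proof.* Declare layer $\ell$ coarse if $\ell-1$ is wide and $s_{\ell-1}<d_{\ell-1}$, and fine otherwise. Put $\ell^*=\ell$ if $\ell$ is wide and $\ell^*=\ell^+$ otherwise. Let
$$\Pi_\ell=\prod_{m\in\Gamma,\ m<\ell}N_m^{\,d_m+s_m}.$$
We show by induction on $\ell$ that every probe $W$ at layer $\ell$ of rank $r$ satisfies
$$n(\mathcal T_\ell,W)\lesssim\Pi_\ell\,N_{\ell^*}^{\,(d_{\ell^*}-r)_+}.\tag{6}$$
Here $\lesssim$ hides a constant depending only on $K$, $L$ and the size of the probe. The theorem is the case $\ell=L$, $W=\emptyset$.

For $\ell=0$, the left side is at most $1$. Let $\ell\ge1$, let $A$ be the neuron set of $W$, and put $q=d_{\ell-1}$. The claim for $r<0$ follows from the claim for the empty probe, and the left side vanishes for $r>d_\ell$. So assume $0\le r\le d_\ell$.

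*Case 1: $\ell-1$ is wide and $s_{\ell-1}=q$.* Only sets with $|F|\le q$ contribute to $Q_{\ell-1}$, so the induction hypothesis gives $Q_{\ell-1}\lesssim\Pi_{\ell-1}N_{\ell-1}^q$. By (3), $n(\mathcal T_\ell,W)\lesssim\Pi_\ell N_\ell^{q-r}$. If $\ell$ is wide, this is (6). If $\ell$ is narrow, the last factor is bounded and (6) follows as well.

*Case 2: $\ell-1$ is wide and $s_{\ell-1}<q$.* Now $N_\ell=s_{\ell-1}+d_{\ell^*}<2d$, so layer $\ell$ is narrow, and it is coarse. Discarding its firing bits costs a factor of at most $2^{N_\ell}$. Eliminating its arrival bits then gives
$$n(\mathcal T_\ell,W)\le2^{N_\ell}\sum_S n(\mathcal T_{\ell-1},W\cup S).$$
Regard $W\cup S$ as a probe at layer $\ell-1$ whose neuron set consists of $A$, $V_\ell$ and the presynaptic neurons occurring in $S$. Its rank is $r+|S|-N_\ell$. The term vanishes unless this rank is at most $q$, so $|S|$ and the size of the probe are bounded.

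There are $\lesssim N_{\ell-1}^k$ sets $S$ with $k$ elements. By induction, each contributes $\lesssim\Pi_{\ell-1}N_{\ell-1}^{\,q+N_\ell-r-k}$. Therefore
$$n(\mathcal T_\ell,W)\lesssim\Pi_{\ell-1}N_{\ell-1}^{\,q+N_\ell-r}=\Pi_\ell\,N_{\ell-1}^{\,d_{\ell^*}-r}.$$
If $r\ge d_{\ell^*}$, this is at most $\Pi_\ell$. Otherwise $\ell^*=(\ell-1)^+$ is finite, and (6) follows from (5).

*Case 3: $\ell-1$ is narrow.* We use (2). Since $N_{\ell-1}\le K$, there are $\lesssim N_\ell^k$ pairs $(S_1,F_1)$ with $|S_1|+|F_1|=k$, and each family $\mathcal B_I\cup\partial S_1$ has boundedly many bits.

Fix such a pair. Also fix the values of $\mathcal B_I\cup\partial S_1$ and the firing neurons of $V_{\ell-1}$, for which there are boundedly many choices. On all cells with these data, substitution turns $W\cup S_1\cup F_1$ into one and the same family $W'$ of linear bits in $V_{\ell-1}\cup(A\setminus V_\ell)$. It is a probe at layer $\ell-1$ of rank $r+k$ and bounded size.

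Distinct cells with these data lie in distinct $\mathcal T_{\ell-1}$-cells. If one of them shatters $W\cup S_1\cup F_1$, then the $\mathcal T_{\ell-1}$-cell containing it shatters $W'$. Since $(\ell-1)^*=\ell^*$ and $\Pi_{\ell-1}=\Pi_\ell$, induction yields
$$n(\mathcal T_\ell,W)\lesssim\Pi_\ell\sum_{k=0}^{q-r}N_\ell^k\,N_{\ell^*}^{\,(d_{\ell^*}-r-k)_+}.$$
If $\ell$ is wide, each summand equals $N_\ell^{d_\ell-r}$. If $\ell$ is narrow, $N_\ell^k$ is bounded. In both cases (6) follows. ∎

### 6.2 Matching lower bound

**Theorem 6.3.** *Let the widths and $\Gamma$ be as in Definition 6.1. In each of the two models, for any $\tau>0$ and any common threshold $\vartheta>0$, there is a network $\Phi$ with these widths and zero delays such that, for both choices of $\diamond$,*
$$\mathfrak C_\diamond(\Phi)\ge\prod_{\ell\in\Gamma}\Bigl\lfloor\frac{N_\ell}{7d}\Bigr\rfloor^{d_\ell+s_\ell}.$$

The proof is given in Appendix A.

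**Corollary 6.4.** *Fix $N_0$ and $L$. The following hold in both models, for both choices of $\diamond$, and with or without delays.*

*(i) Uniformly over $N_1,\dots,N_L\ge2d$, the maximal number of causal pieces is $\Theta\bigl((N_1\cdots N_{L-1})^{2d}N_L^{d}\bigr)$.*

*(ii) If the layers in $\Gamma$ have width $N\to\infty$ and the other widths are fixed, the maximal number is $\Theta(N^\alpha)$, where $\alpha=\sum_{\ell\in\Gamma}(d_\ell+s_\ell)$.*

*Proof.* For (i), take $\Gamma=\{\ell\in[L]:N_\ell\ge7d\}$. Then all $d_\ell$ equal $d$, and $s_\ell=d$ for every wide $\ell<L$. Apply Theorems 5.6 and 6.3. In (ii), condition (5) holds automatically, so Theorems 6.2 and 6.3 apply. ∎

## A Appendix: proof of Theorem 6.3

### A.1 Construction for the ReLU-type model

We allow individual positive thresholds, since rescaling the incoming weights makes them all equal to $\vartheta$. Unused neurons receive zero weights and stay silent. Wide layers with $d_\ell=0$ contribute a factor $1$, and removing them from $\Gamma$ changes no other exponent. So we assume $d_\ell\ge1$ on $\Gamma$.

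A neuron fires *cleanly* if its potential exceeds the threshold immediately after its spike. For $\lambda\in\{0,1\}$, let $\psi_\lambda$ be the inverse of $x\mapsto x+\lambda x_+$. Thus $\psi_0(x)=x$ and $\psi_1(x)=x-x_+/2$.

**The invariant.** We build the network layer by layer. Layer $\ell$ carries $r$ free coordinates, where $r=d_\ell$ if the layer is wide and $r=d_{\ell^+}$ if it is narrow. After building it, we have a radius $\rho>0$ and finitely many *branches*. A branch is an affine map from the cube $(-\rho,\rho)^r$ to the input space. Along each branch, all used neurons fire cleanly, at times that are continuous in the parameter $y$.

On each branch, certain neurons of layer $\ell$ are designated as *markers* $1,\dots,\max\{r,1\}$. They need not be distinct. We write $T_a=T_a(y)$ for the spike time of marker $a$, and we maintain two properties.

- **(P1)** For $a\in[r]$, $\lambda\in\{0,1\}$ and $|c|<\rho$, there is a choice $\nu(a,\lambda,c)$ of weights and threshold for a neuron of the next layer, the same for all branches, which fires cleanly at $T_a+\psi_\lambda(y_a+c)$ for all $y$ in the cube.
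- **(P2)** Each marker either is marker $1$ or fires strictly before it. For $\ell\ge1$, marker $1$ fires strictly after marker $1$ of the preceding layer.

New branches arise from old ones by substitutions $y=y(y')$, with $y(0)$ in the old cube. Primes refer to the new layer. The new radius is always chosen last and sufficiently small. In particular, strict inequalities between spike times that hold at $y'=0$ hold on the whole new cube.

**Narrow layers.** In a narrow layer, each $a\in[r]$ will also have a *signal* neuron that fires at $T_a-\gamma+y_a$, for a constant $\gamma>0$. Signals and markers will be the same neurons on all branches. This implies (P1) for $\rho<\gamma$: use weight $1$ on signal $a$, weight $\lambda$ on marker $a$, and threshold $\gamma+c$. The threshold equation then reads $(t-T_a)+\lambda(t-T_a)_+=y_a+c$. There are three cases.

*The input layer.* Take the single branch $b=(0,-1+y_1,\dots,-1+y_r,0,\dots,0)$. The first input neuron serves as every marker.

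*A narrow layer after a narrow layer.* The number $r$ is unchanged, $N_\ell\ge r+1$, and we keep $y'=y$. Let $R$ be large. A neuron with weight $1$ on marker $1$ and threshold $R$ fires at $T_1+R$, and it serves as every new marker. To obtain the new signal $a$, add to these weights $+1$ on the old signal $a$ and $-1$ on the old marker $a$. For large $R$, this neuron fires cleanly at $T_1+R-\gamma+y_a$.

*A narrow layer after a wide layer.* Let $s=s_{\ell-1}$ and $r'=d_{\ell^+}$, so that $s+r'\le N_\ell$. In the wide layers constructed below, markers $2,\dots,s$ fire strictly before marker $1$, and the markers $a>s$ coincide with marker $1$. Put $p(a)=a$ for $a\le s$ and $p(a)=1$ for $a>s$, and set $y_a=0$ for $a>r'$.

We use the *observers* $\nu(p,1,\rho/2)$ for $p\in[s]$, and the signals $\nu(a,0,0)$ for $a\in[r']$. For small $y$, they fire at $T_p+y_p/2+\rho/4$ and at $T_{p(a)}+y_a$, respectively. Let observer $p(a)$ be the new marker $a$. Then signal $a$ fires at $T_a'-\rho/4+y'_a$, where
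$$y_a'=y_a-y_{p(a)}/2.$$
This is an invertible triangular change of variables on $\mathbb R^{r'}$. Observer $1$ fires after the other observers and after $T_1$, so (P2) holds.

**Wide hidden layers.** Let $r=d_\ell$, $s=s_\ell$ and $m=\lfloor N_\ell/(7d)\rfloor$. The preceding layer carries exactly $r$ coordinates. We assign at most $7m$ neurons to each of them. The coordinates $a\le s$ are folded $m^2$ times and the others $m$ times. Let $\eta>0$ be small in terms of $m$ and the layers already built. All substitutions below have $y(0)=\mathcal O(\eta)$.

*Vernier folds, for $a\le s$.* Put $\beta_1=2\rho/5$ and $\beta_a=\rho/5$ for $a>1$. Introduce the local time $x$ and the shift $\xi$ by
$$t=T_a+y_a/2+\beta_a+\eta x,\qquad \xi=y_a/(2\eta).$$
For $p$ in a fixed bounded set and small $\eta$, the neuron $\nu(a,1,2\beta_a+2\eta p)$ fires at $x=p$, and $\nu(a,0,\beta_a+\eta p)$ fires at $x=\xi+p$. With $7m$ such neurons we place spikes at
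$$20mk+\{-5,-1,0,5\}\quad(k\in[m]),\qquad \xi+20j+\{-5,0,5\}\quad(j\in[m]).$$
Define
$$\Lambda(x)=(x+5)_+-2x_++(x-5)_+,\qquad h(x)=(x+1)_+-\tfrac65x_++\tfrac15(x-5)_+ .$$
Then $\Lambda(x)=(5-|x|)_+$ is a tent. The function $h$ takes values in $[0,1]$, vanishes outside $[-1,5]$, and equals $(x+1)_+$ for $x\le0$. With weights independent of the branch, a neuron of the next layer can realise the potential
$$U_{a,\lambda}=\sum_{k\in[m]}(\Lambda+2\lambda h)(x-20mk)+\sum_{j\in[m]}\Lambda(x-\xi-20j).$$
We call the tents of the first sum *fixed* and those of the second sum *moving*.

For each $(j,k)\in[m]^2$, substitute
$$y_a=40\eta(mk-j)+4y_a',\qquad\text{that is,}\qquad \xi=20(mk-j)+2y_a'/\eta.$$
At $y'=0$, all tents are centred at multiples of $20$. Moving tent $\tilde\jmath$ meets fixed tent $\tilde k$ only if $\tilde\jmath-j=m(\tilde k-k)$, which forces $(\tilde\jmath,\tilde k)=(j,k)$. So exactly one pair of tents coincides.

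Let the new marker $a$ be the neuron that fires at $x_0=20mk-1$. At $y'=0$ we have $U_{a,\lambda}\le7$ for all $x\le x_0-\frac12$. Hence $U_{a,\lambda}\le7.1$ there for small $y'$. For $|x-x_0|\le\frac12$ and small $y'$, both coinciding tents are on their rising sides, and
$$U_{a,\lambda}=8+\frac2\eta\Bigl((t-T_a')+\lambda(t-T_a')_+-y_a'\Bigr).\tag{7}$$
The threshold $8+2c/\eta$ therefore gives (P1) for coordinate $a$. For a small new radius we also have:

> $(*)$ Every neuron $\nu'(a,\lambda,c)$ fires strictly inside the supports of fixed tent $k$ and moving tent $j$.

*Sawtooth folds, for $a>s$.* Use the neuron $\nu(a,0,0)$, with spike time $p_0$, and the neurons $\nu(a,1,-i\eta)$ for $i\in[2m]$, with spike times $p_i$. Then $p_0-p_i=i\eta+\frac12(y_a-i\eta)_+$. With $c_1=2$ and $c_i=4(-1)^{i-1}$ for $i\ge2$, consider the potential
$$Z_a(t)=\sum_{i\in[2m]}c_i\bigl((t-p_i)_+-(t-p_0)_+\bigr).$$
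It is bounded uniformly in $t$, in $y$ and over the branches. Choose $\epsilon>0$ such that $|2\epsilon Z_a/\eta|\le\frac14$.

After all these spikes have arrived, $Z_a$ is a fixed constant plus a triangular wave in $y_a$. The wave equals $y_a-(2k-1)\eta$ on $[(2k-1)\eta,2k\eta]$, for $k\in[m]$. For each such $k$, substitute
$$y_a=(2k-\tfrac12)\eta+(y_a'-y_1')/\epsilon.$$
The eventual value of $Z_a$ is then $\zeta+(y_a'-y_1')/\epsilon$, with the same constant $\zeta$ on all branches.

At $y'=0$ and as $\eta\to0$, the neurons assigned to coordinate $a$ fire at $T_a(0)+\beta_a+o(1)$ if $a\le s$, and at $T_a(0)+o(1)$ if $a>s$. For small $\eta$, the neurons of coordinate $1$ therefore fire after all other neurons of the layer, and after $T_1$. For $a>s$, we let the new marker $a$ be the new marker $1$. This gives (P2).

For $a>s$, consider the potential $U_{1,\lambda}-2\epsilon Z_a/\eta$. Before the window in which (7) holds for coordinate $1$, it is at most $7.35$. In that window it equals
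$$8-\frac{2\epsilon\zeta}{\eta}+\frac2\eta\Bigl((t-T_1')+\lambda(t-T_1')_+-y_a'\Bigr).$$
Since $8-2\epsilon\zeta/\eta\ge7.75$, the threshold $8-2\epsilon\zeta/\eta+2c/\eta$ gives (P1) for coordinate $a$.

The substitutions for different coordinates are chosen independently. So each old branch yields $m^{2s}m^{r-s}=m^{d_\ell+s_\ell}$ new branches.

**The output layer.** If layer $L$ is narrow, we build it as above. It carries no coordinates, so each branch is a single input.

If it is wide, put $m=\lfloor N_L/(7d)\rfloor$ and choose $0<\eta<\rho/(m+1)$. Use the neurons $\nu(a,0,-k\eta)$ for $a\in[d_L]$ and $k\in[m]$. On each branch, select the $m^{d_L}$ points with $y_a=(k_a+\frac12)\eta$, $k_a\in[m]$. At these points $\nu(1,0,-\eta)$ fires after $T_1$, and we take it as marker $1$.

### A.2 The selected inputs lie in distinct pieces

The number of selected inputs, indexed by their substitutions, is the product in Theorem 6.3. Call a neuron *linked* at an input if some path from it to the output layer has finite, strictly increasing spike times. A linked neuron belongs to the causal subnetwork under both conventions. By (P2), any neuron that fires no later than marker $1$ of its layer is linked. So is every firing output neuron.

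Call two inputs *separated* if there is a synapse $j\to i$ between used neurons such that $i$ is linked at both inputs, with $t_j<t_i$ at one and $t_j>t_i$ at the other. Separated inputs have different causal subnetworks under both conventions.

Take two selected inputs, and let $\ell$ be the first layer at which their substitutions differ, say in coordinate $a$. They lie on a common branch of layer $\ell-1$, so they share its markers.

- *Output layer, with indices $k<\tilde k$.* The output neuron $\nu(a,0,-\tilde k\eta)$ fires before marker $a$ of layer $L-1$ at one input and after it at the other.
- *Sawtooth fold, with indices $k<\tilde k$.* The neuron $\nu(a,1,-2k\eta)$ is linked. It fires before marker $a$ of layer $\ell-1$ at one input and after it at the other.
- *Vernier fold, with indices $(j,k)\ne(\tilde\jmath,\tilde k)$.* Layer $\ell+1$ contains a neuron $i$ of the form $\nu'(a,\lambda,c)$ that is linked at both inputs. If that layer is narrow, take observer $a$. If it is a wide output layer or applies a sawtooth fold to $a$, take any neuron assigned to $a$. If it applies a vernier fold to $a$, take the neuron at the left end of its first fixed tent. Now suppose $k<\tilde k$. By $(*)$, the spike of layer $\ell$ at the left end of fixed tent $\tilde k$ comes after $t_i$ at one input and before $t_i$ at the other. If $j\neq\tilde\jmath$, use the moving tents in the same way.

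All pairs are therefore separated. This proves Theorem 6.3 for the ReLU-type model.

### A.3 Transfer to the nLIF model

Take the network just constructed, multiply its weights by $\tau/\varepsilon$, and use nLIF neurons. Multiply the selected inputs by $\varepsilon$. When time is measured in units of $\varepsilon$, this amounts to the original weights and inputs with the kernel
$$\kappa_\varepsilon(s)=\frac\tau\varepsilon\bigl(1-e^{-\varepsilon s_+/\tau}\bigr).$$
As $\varepsilon\to0$, this kernel converges to $s_+$ uniformly on every half-line $(-\infty,B]$.

At each selected input, the rescaled spike times converge to those of the ReLU-type network. We argue by induction over the layers. Unused neurons stay silent. For a used neuron $i$, convergence of the presynaptic times gives convergence of the potential, uniformly on such half-lines. For any $\sigma>0$, the limit potential is bounded away from the threshold on $(-\infty,t_i-\sigma]$. Since $i$ fires cleanly, it exceeds the threshold somewhere in $(t_i,t_i+\sigma)$. For small $\varepsilon$, the rescaled nLIF spike time is thus within $\sigma$ of $t_i$.

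Separation of all pairs of selected inputs consists of finitely many strict inequalities between spike times. It therefore persists for all sufficiently small $\varepsilon$, which proves Theorem 6.3 for the nLIF model. ∎
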